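# THE EXACT MINIMAX RISK FOR A QUADRATIC FUNCTIONAL UNDER MEAN SQUARE BOUNDS ON THE WAVELET COEFFICIENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $\int_{[0,1]^d}f^2$ from estimated wavelet coefficients whose errors are arbitrarily dependent and have mean square at most $2^{j\delta d}w$ at level $j$. The risk is the mean absolute error under the worst such error law. For every $w>0$, we compute the minimax risk exactly, with an explicit optimal estimator, on the Besov balls $B^s_{p,q}$ with $s>0$ and $p,q\ge2$. On $B^s_{2,\infty}$ balls, with $D=(1+\delta)d$, its order is $\sqrt w$ for $s>D/2$, $\sqrt w\ln(1/w)$ for $s=D/2$ and $w^{2s/(2s+D)}$ for $s<D/2$. One estimator is asymptotically minimax, constant included, for all $s\ge D/2$. Below $D/2$, adaptation costs a power of $w$. We also characterize the solid, levelwise symmetric classes on which the rate $\sqrt w$ is attainable. Applications concern a regression model and a GARCH-type model.

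**Key words:** Quadratic functional, Exact minimax risk, Wavelets, Adaptation, Dependent observations.

## 1. Introduction

Consider an unknown square integrable function $f$ on $[0,1]^d$ and the functional
$$Q_f=\int_{[0,1]^d}f^2(\mathbf x)\,d\mathbf x.$$
The data $Z_1,\dots,Z_n$ may be dependent. We only suppose that they supply estimators of the wavelet coefficients of $f$ with mean squared error at most $2^{j\delta d}w$ at level $j$, where $\delta\ge0$ and $w=w_n\to0$. Throughout, $D=(1+\delta)d$.

For independent data, the minimax rates for $Q_f$ are well understood. See, e.g., [1], [10], [4] and [3]. Adaptation to low smoothness then costs a logarithmic factor; see [12] and [14]. For dependent data, [15] treats $m$-dependent samples, and [21] obtains rates for sparse vectors in correlated Gaussian noise. Errors constrained only through their variance are considered in [16] and [19], for the recovery of linear operators. Another formulation of stochastic recovery, which allows nonlinear functionals, is given in [7].

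The framework above is that of Chesneau, Kachour and Navarro [5], which is the closest work to ours. Their Theorem 1 states that a plug-in estimator has mean absolute error (MAE) $O(\sqrt{w_n})$ on a ball $\mathcal L^s(M)$ of $B^s_{2,\infty}$ when $s>D/2$. They prove no lower bound, and their Remark 4 leaves open the adaptive attainment of this rate for all $s>0$. The independent theory shows that some restriction is needed, but for $\delta=0$ it only excludes $s<d/4$.

We solve the minimax problem in this framework, the risk being the worst case over the admissible error laws.

- Theorem 1 replaces the upper bound of [5] by an equality. It holds for every $w>0$ on a family of classes that includes $\mathcal L^s(M)$ for all $s>0$. The optimal estimator requires a weaker assumption than that of [5].
- Corollary 1 shows that no estimator based on the coefficients attains $\sqrt w$ on $\mathcal L^s(M)$ when $s\le D/2$. For $s\ge D/2$, an estimator free of $(s,M)$ attains the exact asymptotic constant.
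- Theorem 2 determines the minimax risk within a factor 15 on every solid, levelwise symmetric class. It identifies the classes of this kind on which $\sqrt w$ is attainable, and it shows that adaptation below $D/2$ costs a power of $w$.
- Theorem 3 shows how far this cost falls when the errors have moments of order $m>2$.

A particular model may have more structure and allow faster rates. We therefore also exhibit two sampling models in which our rates are optimal among all estimators based on the whole sample.

Section 2 fixes the notation. The estimators and the results are in Section 3, the applications in Section 4, and the proofs in Section 5.

## 2. Preliminaries on wavelets

### 2.1. Wavelet basis

We work with the orthonormal tensor-product basis of $\mathbb L_2([0,1]^d)$ built from boundary-corrected Daubechies wavelets [6], with primary level $\tau\ge0$. We write it as $(e_\lambda)_{\lambda\in\Lambda}$, with $\Lambda=\bigcup_{j\ge\tau-1}\Lambda_j$. The set $\Lambda_{\tau-1}$ indexes the scaling functions and, for $j\ge\tau$, $\Lambda_j$ indexes the wavelets of level $j$. Their cardinalities are
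$$N_{\tau-1}=2^{\tau d},\qquad N_j=(2^d-1)2^{jd}\quad(j\ge\tau).$$
In Section 4 we use the standard localization property
$$\sup_{\mathbf x}\sum_{\lambda\in\Lambda_j}|e_\lambda(\mathbf x)|\le C2^{jd/2}.\tag{2.1}$$

We identify $f$ with its coefficient sequence $\theta$ and put $\theta_j=(\theta_\lambda)_{\lambda\in\Lambda_j}$. The $\ell_p$ norm is denoted by $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. Sums over $j$ start at $\tau-1$ unless otherwise indicated. Thus $Q_f=\|\theta\|^2=\sum_j\|\theta_j\|^2$.

### 2.2. Function spaces

The class considered in [5] is
$$\mathcal L^s(M)=\Big\{\theta:\ \|\theta_{\tau-1}\|^2+\sup_{j\ge\tau}2^{2js}\|\theta_j\|^2\le M\Big\},\qquad s,M>0.$$
For $1\le p,q\le\infty$, we define the Besov ball
$$B^s_{p,q}(M)=\Big\{\theta:\ \big\|\big(2^{j(s+d/2-d/p)}\|\theta_j\|_p\big)_j\big\|_q^2\le M\Big\},$$
always assuming that $s'=s-d(1/p-1/2)_+>0$.

A nonempty set $\Theta\subset\ell_2$ is called *symmetric* if it is stable under permutations within each level and under coordinatewise multiplication by numbers in $[-1,1]$. All the classes above are symmetric.

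A sequence $\theta$ is *flat* if $|\theta_\lambda|$ is constant on each level. A symmetric set $\Theta$ is *level-convex* if
$$U(\Theta)=\{(\|\theta_j\|^2)_j:\ \theta\in\Theta\}$$
is convex and compact in $\ell_1$, and each of its points comes from a flat element of $\Theta$. This is a version of the quadratic convexity of [9].

The class $\mathcal L^s(M)$ is level-convex. So is $B^s_{p,q}(M)$ for $p,q\ge2$. Indeed, $\|\theta_j\|_p\ge N_j^{1/p-1/2}\|\theta_j\|$, with equality for flat $\theta$, so $U(\Theta)$ is the nonnegative part of a weighted $\ell_{q/2}$ ball with weights of order $2^{2js}$.

## 3. Estimators and results

### 3.1. Assumptions

Let $\hat\theta_\lambda=\theta_\lambda+\xi_\lambda$ be the estimated coefficients. Set $\sigma_{\tau-1}^2=w$ and $\sigma_j^2=2^{j\delta d}w$ for $j\ge\tau$. Assumption (3.3) of [5], with its constant absorbed in $w$, reads
$$\mathrm E(\xi_\lambda^2)\le\sigma_j^2\qquad\text{for all }j\text{ and }\lambda\in\Lambda_j.\tag{A}$$
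It implies the weaker condition
$$\mathrm E(\|\xi_j\|^2)\le\varepsilon_j^2:=N_j\sigma_j^2\qquad\text{for all }j.\tag{B}$$
We have $\varepsilon_{\tau-1}\le\varepsilon_\tau$ and $\varepsilon_j^2=(2^d-1)2^{jD}w$ for $j\ge\tau$. Hence, by induction,
$$V_J:=\sum_{j\le J}\varepsilon_j^2\le2\varepsilon_J^2,\qquad J\ge\tau-1.\tag{3.1}$$

A *rule* is a Borel map $T:\mathbb R^\Lambda\to\mathbb R$, which may depend on $w$ and $\delta$. We set
$$R(T,\Theta)=\sup_{\theta\in\Theta}\ \sup_{\xi\text{ satisfying (A)}}\mathrm E\big|T(\theta+\xi)-\|\theta\|^2\big|,\qquad R^*(\Theta)=\inf_TR(T,\Theta).$$
We write $\bar R(T,\Theta)$ for the larger risk obtained with (B) in place of (A). Under (A) alone the sample need not contain anything more than $\hat\theta$, so $R^*(\Theta)$ is the best bound that this assumption can deliver.

### 3.2. Estimators

The plug-in estimators are
$$\hat Q_J=\sum_{j\le J}\|\hat\theta_j\|^2,\qquad J\ge\tau-2,$$
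with $\hat Q_{\tau-2}=0$ and $V_{\tau-2}=0$. The estimator of [5] corresponds to $2^{JD}\asymp w^{-1/2}$.

The exactly minimax estimator is built from the function
$$\Gamma(u,\varepsilon)=\tfrac12\Big(u-(\sqrt u-2\varepsilon)_+^2\Big),\qquad u\ge0,\ \varepsilon>0.$$
For a level-convex $\Theta$, put
$$G_w(\Theta)=\max_{u\in U(\Theta)}\sum_j\Gamma(u_j,\varepsilon_j).$$
The maximum exists because the sum is Lipschitz in $u$ for the $\ell_1$ norm. Let $u^*$ be a maximizer and let $\kappa_j=\min\big(1/2,\varepsilon_j/\sqrt{u_j^*}\big)$, with $\kappa_j=1/2$ if $u_j^*=0$. We define
$$\hat Q^*=\sum_j\frac{1-2\kappa_j}{1-\kappa_j}\,\|\hat\theta_j\|^2+\sum_j\kappa_ju_j^*.\tag{3.2}$$
The first sum has finitely many nonzero terms, since $\varepsilon_j\to\infty$.

### 3.3. Results

**THEOREM 1.** *Let $w>0$, $\delta\ge0$, and let $\Theta$ be level-convex. Then*
$$R^*(\Theta)=R(\hat Q^*,\Theta)=\bar R(\hat Q^*,\Theta)=G_w(\Theta).$$
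*In particular, for all $s>0$ and $M>0$,*
$$R^*(\mathcal L^s(M))=\max_{0\le a\le M}\Big\{\Gamma(M-a,\varepsilon_{\tau-1})+\sum_{j\ge\tau}\Gamma(a2^{-2js},\varepsilon_j)\Big\}.\tag{3.3}$$
*Moreover, let $\gamma\in(0,1)$. The smallest $h$ for which some rule satisfies $\mathrm P(|T(\hat\theta)-Q_f|>h)\le\gamma$, for all $\theta\in\Theta$ and all errors satisfying (A), is $G_{w/\gamma}(\Theta)$.*

In Gaussian white noise, [10] finds an estimator that is asymptotically minimax among quadratic estimators. Here the quadratic estimator (3.2) is minimax among all rules, at every noise level.

**COROLLARY 1.** *Let $s,M>0$ and $w\to0$.*

*(i) With $S=\sqrt{2^d-1}\sum_{j\ge\tau}2^{-j(s-D/2)}$,*
$$R^*(\mathcal L^s(M))\ \begin{cases}\sim2\sqrt{M(2^{\tau d}+S^2)\,w}&\text{if }s>D/2,\\[2pt]\sim D^{-1}\sqrt{M(2^d-1)\,w}\ \log_2(1/w)&\text{if }s=D/2,\\[2pt]\asymp w^{2s/(2s+D)}&\text{if }s<D/2.\end{cases}$$

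*(ii) If $2^{JD}\asymp(w\ln(1/w))^{-1/2}$, then $\bar R(\hat Q_J,\mathcal L^s(M))\sim R^*(\mathcal L^s(M))$ for every $s\ge D/2$ and $M>0$.*

*(iii) Let $s\le D/2$ and $w=w_n\to0$. For any rules $T_n$, there is a fixed $\theta\in\mathcal L^s(M)$ such that $\limsup_nR(T_n,\{\theta\})/\sqrt{w_n}=\infty$.*

The question in [5, Remark 4] thus has a negative answer for each $s\le D/2$. This is so even if $s$ is known and the constant is allowed to depend on $f$.

The next theorem does not require convexity. Put
$$K_J(\Theta)=V_J+2\sup_{\theta\in\Theta}\sum_{j\le J}\sigma_j\|\theta_j\|_1+\sup_{\theta\in\Theta}\sum_{j>J}\|\theta_j\|^2.$$

**THEOREM 2.** *Let $w>0$ and $\delta\ge0$. For every rule $T$ there is a nonrandom $J\ge\tau-2$ such that, simultaneously for all symmetric $\Theta$,*
$$R(\hat Q_J,\Theta)\le K_J(\Theta)\le15\,R(T,\Theta).$$
*In particular, $R^*(\Theta)\le\inf_JK_J(\Theta)\le15R^*(\Theta)$.*

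**COROLLARY 2.** *(i) A symmetric set $\Theta$ satisfies $R^*(\Theta)=O(\sqrt w)$ as $w\to0$ if and only if*
$$\sup_{\theta\in\Theta}\sum_j2^{j\delta d/2}\|\theta_j\|_1<\infty\quad\text{and}\quad\sup_{\theta\in\Theta}\sup_j2^{jD}\|\theta_j\|^2<\infty.\tag{3.4}$$

*(ii) For $1\le p,q\le\infty$ and $s'>0$, as $w\to0$,*
$$R^*(B^s_{p,q}(M))\asymp\begin{cases}\sqrt w&\text{if }s'\ge D/2\text{ and }s>D/2,\\ \sqrt w\,(\ln(1/w))^{1-1/q}&\text{if }s'=s=D/2,\\ w^{2s'/(2s'+D)}&\text{if }s'<D/2.\end{cases}$$

*(iii) There is $c=c(s,M,d,\delta,\tau)>0$ such that every rule $T$ satisfies*
$$R(T,\mathcal L^s(M))\ge c\Big(\frac{w}{w+R(T,\{0\})}\Big)^{2s/D}.\tag{3.5}$$
*Consequently, if $s<D/2$ and $s<s_1$, no rule attains the minimax rate on both $\mathcal L^s(M)$ and $\mathcal L^{s_1}(M)$.*

For example, take $d=1$ and $\delta=0$. Part (ii) gives the rate $\sqrt w$ on $B^1_{1,\infty}(M)$, and hence for functions of bounded variation. This ball lies in no $\mathcal L^s(M')$ with $s>1/2$.

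By (3.5), a rule with risk $O(\sqrt w)$ at $f=0$ cannot beat $w^{s/D}$ on $\mathcal L^s(M)$. Higher moments reduce this loss. For $m>2$, let $R_m$ be the risk defined with (A) replaced by
$$\mathrm E|\xi_\lambda|^m\le\sigma_j^m\qquad\text{for all }j\text{ and }\lambda\in\Lambda_j.\tag{A$_m$}$$
For $w<1$, put $\ell=\ln(1/w)$ and define $t_j>0$ by $\varepsilon_j^mt_j^{2-m}=\sqrt w/\ell$. Set
$$\tilde Q=\sum_{j:\,\varepsilon_j\le1}\|\hat\theta_j\|^2\,\mathbf 1_{\{\|\hat\theta_j\|>2t_j\}},\qquad\varphi_m(s)=\big(w^{m-1}\ell^2\big)^{\frac{2s}{mD+2s(m-2)}}.$$
Thresholding whole levels is a classical device for $Q_f$; see [13]. Here the ratio $t_j/\varepsilon_j$ grows geometrically with $j$.

**THEOREM 3.** *Let $m>2$, $M>0$ and $w\to0$.*

*(i) The risk $R_m(\tilde Q,\mathcal L^s(M))$ is $O(R^*(\mathcal L^s(M)))$ for $s\ge D/2$, and $O(\varphi_m(s))$ for $0<s<D/2$.*

*(ii) If rules $T=T_w$ satisfy $R_m(T,\{0\})=O(\sqrt w)$, then for all $0<s_0<s_1<D/2$,*
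$$\liminf_{w\to0}\ \sup_{s\in[s_0,s_1]}\frac{R_m(T,\mathcal L^s(M))}{\varphi_m(s)}>0.$$

The exponent of $w$ in $\varphi_m(s)$ moves from $s/D$ to the minimax exponent $2s/(2s+D)$ as $m$ goes from $2$ to $\infty$.

**REMARK 1.** The lower bounds do not rely on biased coefficients. Multiplying $\xi$ by an independent random sign centers it, preserves the moment conditions and divides the MAE by at most 2. All the rates above therefore remain valid for unbiased $\hat\theta_\lambda$.

**REMARK 2.** If $(s,M)$ is known, then $w$ and $\delta$ are not needed, and first moments suffice. Put $a_{\tau-1}^2=M$ and $a_j^2=M2^{-2js}$ for $j\ge\tau$, and use $\sum_j\min(\|\hat\theta_j\|^2,a_j^2)$. On $\mathcal L^s(M)$, the error at level $j$ is at most $a_j^2-(a_j-\|\xi_j\|)_+^2$, which is concave and nondecreasing in $\|\xi_j\|$. If $\mathrm E\|\xi_j\|\le\varepsilon_j$ for all $j$, Jensen's inequality bounds the MAE by $2\sum_j\Gamma(a_j^2,\varepsilon_j)$. This is at most $4R^*(\mathcal L^s(M))$, by (3.3) with $a=0$ and $a=M$.

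## 4. Applications

We denote by $\alpha_k$ and $\beta_k$ the usual $\alpha$- and $\beta$-mixing coefficients of $(Z_t)_{t\in\mathbb Z}$, so that $\alpha_k\le\beta_k$. In this section, minimax risks are taken over all measurable functions of $Z_1,\dots,Z_n$. We write
$$r_n(s,D)=\begin{cases}n^{-1/2}&\text{if }s>D/2,\\ n^{-1/2}\ln n&\text{if }s=D/2,\\ n^{-2s/(2s+D)}&\text{if }s<D/2.\end{cases}$$

### 4.1. Regression model

**Model.** The sequence $Z_t=(Y_t,X_t)$ is strictly stationary and $Y_t=f(X_t)+\zeta_t$. For each $t$, $\zeta_t$ is centered and independent of $X_t$. The design has a known density $g$ on $[0,1]^d$, bounded away from zero. We suppose that $|f|\le1$ and $f\in\mathcal L^s(M)$, and we take
$$\hat\theta_\lambda=\frac1n\sum_{i=1}^n\frac{Y_i}{g(X_i)}e_\lambda(X_i).$$

**Assumptions.** We consider two separate settings.

- (R1) For some $r>2$, $\mathrm E|\zeta_1|^r<\infty$ and $\sum_k\alpha_k^{1-2/r}<\infty$.
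- (R2) We have $g=1$ and $\zeta_t\sim\mathcal N(0,1)$, and (A) holds with $\delta=0$ and $w=3/n$. No mixing is assumed.

**Result.**

**PROPOSITION 1.** *Let $s,M>0$.*

*(i) Under (R1), the rate $r_n(s,d)$ is attainable. For $s\ge d/2$, it is attained by the estimator of Corollary 1(ii) with $\delta=0$ and $w=1/n$.*

*(ii) The minimax MAE over all the laws satisfying (R2) is of order $r_n(s,d)$.*

For $s>d/2$, Proposition 2 of [5] gives $\sqrt{\ln n/n}$ under exponential mixing and a fourth moment. Part (i) removes the logarithm under weaker conditions. Part (ii) shows that all three regimes of Corollary 1 occur for ordinary empirical coefficients.

### 4.2. GARCH-type model

**Model.** Let $d=1$ and $Z_t=X_t\zeta_t$, where $(X_t,\zeta_t)$ is strictly stationary and $X_t$ has density $f$ on $[0,1]$. For each $t$, $\zeta_t$ is independent of $X_t$ and is a product of $\nu\ge1$ independent uniform variables on $[0,1]$. As in [5], the $\zeta_t$ may be serially dependent. For independent data with multiplicative errors, see [18].

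**Assumptions.**

- We have $f\le2$, $f\in\mathcal L^s(M)$ and $\sum_{k\ge1}\beta_k\le B$, where $M>1$ and $B>0$ are fixed.
- The basis is of class $C^\nu$, and the wavelets are orthogonal to the polynomials of degree less than $\nu$. In particular, $\sum_{\lambda\in\Lambda_j}|e_\lambda^{(l)}|\le C2^{j(l+1/2)}$ for $l\le\nu$.

**Result.**

**PROPOSITION 2.** *Over these laws, the minimax MAE is $O(r_n(s,2\nu+1))$ for every $s>0$. For $1/2\le s<\nu+1/2$, it is of exact order $n^{-2s/(2s+2\nu+1)}$.*

Proposition 3 of [5] states the rate $n^{-1/2}$ for $s>\nu+1/2$. Since the classes are nested, Proposition 2 excludes this rate for every $s<\nu+1/2$. We do not determine whether the logarithm is needed at $s=\nu+1/2$ in this model.

## 5. Proofs

Below, $c$ and $C$ are positive constants that do not depend on $w$, $n$ or the level, and that may vary between occurrences.

We have $\Gamma(u,\varepsilon)=u/2$ if $\sqrt u\le2\varepsilon$, and $\Gamma(u,\varepsilon)=2\varepsilon\sqrt u-2\varepsilon^2$ otherwise. Hence $\Gamma$ is nondecreasing in each variable, $\partial_u\Gamma=\min(1/2,\varepsilon/\sqrt u)$, $\Gamma(t^2u,t\varepsilon)=t^2\Gamma(u,\varepsilon)$, and
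$$\Gamma(u,\varepsilon)\ge2\varepsilon\sqrt u-2\varepsilon^2,\qquad\Gamma(u,\varepsilon)\ge\tfrac12\min(u,\varepsilon\sqrt u),\qquad\lim_{\varepsilon\to0}\frac{\Gamma(u,\varepsilon)}{\varepsilon}=2\sqrt u.\tag{5.1}$$

Expanding the squares and using the Cauchy-Schwarz inequality, we get under (B)
$$\mathrm E|\hat Q_J-Q_f|\le V_J+2\sum_{j\le J}\varepsilon_j\|\theta_j\|+\sum_{j>J}\|\theta_j\|^2.\tag{5.2}$$
Under (A), $\mathrm E|\langle\theta_j,\xi_j\rangle|\le\sigma_j\|\theta_j\|_1$, so this quantity may replace $\varepsilon_j\|\theta_j\|$. That is the computation made in [5], and it gives $R(\hat Q_J,\Theta)\le K_J(\Theta)$.

The following lemma applies the midpoint argument of optimal recovery [17].

**LEMMA 1.** *If $\Theta$ is symmetric and $\theta\in\Theta$, then every rule satisfies*
$$R(T,\Theta)\ge\sum_j\sum_{\lambda\in\Lambda_j}\Gamma(\theta_\lambda^2,\sigma_j).$$
*If $\theta$ is flat, the right side equals $\sum_j\Gamma(\|\theta_j\|^2,\varepsilon_j)$.*

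**Proof of Lemma 1.** Let $\theta'_\lambda=\operatorname{sign}(\theta_\lambda)(|\theta_\lambda|-2\sigma_j)_+$ and $y=(\theta+\theta')/2$. Then $\theta'\in\Theta$, and the nonrandom errors $y-\theta$ and $y-\theta'$ satisfy (A). Therefore
$$2R(T,\Theta)\ge\big|T(y)-\|\theta\|^2\big|+\big|T(y)-\|\theta'\|^2\big|\ge\|\theta\|^2-\|\theta'\|^2.$$
This is the stated bound. The flat case follows from the homogeneity of $\Gamma$. □

**Proof of Theorem 1.**

*Lower bound.* Lemma 1, applied to a flat $\theta\in\Theta$ with $\|\theta_j\|^2=u_j^*$, gives $R^*(\Theta)\ge G_w(\Theta)$.

*Upper bound.* Put $b=\sum_j\kappa_ju_j^*$. As in the hardest-rectangle arguments of [9] and [10], we begin with the optimality condition at $u^*$. For $u\in U(\Theta)$, the function
$$t\mapsto\sum_j\Gamma\big(u_j^*+t(u_j-u_j^*),\varepsilon_j\big)$$
attains its maximum over $[0,1]$ at $0$. By dominated convergence, its right derivative there is $\sum_j\kappa_j(u_j-u_j^*)$. Hence
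$$\sum_j\kappa_j\|\theta_j\|^2\le b\qquad\text{for all }\theta\in\Theta.\tag{5.3}$$

Let $c_j=(1-2\kappa_j)/(1-\kappa_j)$ and $\mu_j=(1-2\kappa_j)/\kappa_j=c_j/(1-c_j)$. We claim that
$$-2\kappa_j\|\theta_j\|^2-\mu_j\|\xi_j\|^2\ \le\ c_j\|\hat\theta_j\|^2-\|\theta_j\|^2\ \le\ \mu_j\|\xi_j\|^2.\tag{5.4}$$
This is clear if $\kappa_j=1/2$. Otherwise, use the inequality $\|x+z\|^2\le\|x\|^2/t+\|z\|^2/(1-t)$, $0<t<1$, twice:
$$\|\hat\theta_j\|^2\le\frac{\|\theta_j\|^2}{c_j}+\frac{\|\xi_j\|^2}{1-c_j},\qquad\|\theta_j\|^2\le\frac{\|\hat\theta_j\|^2}{1-\kappa_j}+\frac{\|\xi_j\|^2}{\kappa_j}.$$
Multiplying the first inequality by $c_j$ and the second by $1-2\kappa_j$ proves (5.4).

Let $W=\sum_j\mu_j\|\xi_j\|^2$. Summing (5.4) and using (5.3), we obtain $-2b-W\le\hat Q^*-b-Q_f\le W$. In other words,
$$|\hat Q^*-Q_f|\le b+W.\tag{5.5}$$
The quantity $\kappa_ju_j^*+\mu_j\varepsilon_j^2$ equals $u_j^*/2$ if $\sqrt{u_j^*}\le2\varepsilon_j$, and $2\varepsilon_j\sqrt{u_j^*}-2\varepsilon_j^2$ otherwise. In both cases it is $\Gamma(u_j^*,\varepsilon_j)$. Under (B), it follows that
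$$\mathrm E|\hat Q^*-Q_f|\le b+\sum_j\mu_j\varepsilon_j^2=G_w(\Theta).$$
This proves the first assertion. Formula (3.3) follows from the monotonicity of $\Gamma$.

*Deviation bound.* Construct (3.2) with $w/\gamma$ in place of $w$. Then $\mathrm E(W)\le\gamma(G_{w/\gamma}(\Theta)-b)$. By (5.5) and the Markov inequality, $h=G_{w/\gamma}(\Theta)$ is feasible.

Conversely, suppose that $h$ is feasible with a rule $T$. Take $\gamma'\in(\gamma,1)$ and a flat $\theta\in\Theta$. Construct $\theta'$ and $y$ as in Lemma 1, with $\sigma_j/\sqrt{\gamma'}$ in place of $\sigma_j$. The error equal to $y-\theta$ with probability $\gamma'$, and to $0$ otherwise, satisfies (A). Since $\gamma'>\gamma$, we must have $|T(y)-\|\theta\|^2|\le h$. The same holds for $\theta'$, so
$$h\ge\sum_j\Gamma\big(\|\theta_j\|^2,\varepsilon_j/\sqrt{\gamma'}\big).$$
Let $\gamma'\downarrow\gamma$ and maximize over $\theta$. □

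**Proof of Corollary 1.**

*Parts (i) and (ii) for $s\ge D/2$.* Take $J$ as in (ii), and let $S_J$ be the series $S$ truncated at level $J$. The supremum over $\mathcal L^s(M)$ of the middle term in (5.2) is
$$L_J=2\sqrt w\max_{0\le a\le M}\big(2^{\tau d/2}\sqrt{M-a}+S_J\sqrt a\big)=2\sqrt{M(2^{\tau d}+S_J^2)\,w}.$$
Theorem 1, the first inequality in (5.1) and (5.2) yield
$$L_J-2V_J\le R^*(\mathcal L^s(M))\le\bar R(\hat Q_J,\mathcal L^s(M))\le L_J+V_J+C2^{-2Js}.$$
Here $V_J\asymp\sqrt{w/\ell}$ and $2^{-2Js}\asymp(w\ell)^{s/D}$. If $s>D/2$, then $S_J\to S$. If $s=D/2$, then $S_J\sim\sqrt{2^d-1}\,\log_2(1/w)/(2D)$. In both cases the remainders are $o(L_J)$.

*Part (i) for $s<D/2$.* Take $2^J\asymp w^{-1/(2s+D)}$. Each term in (5.2) is then $O(w^{2s/(2s+D)})$. Conversely, Theorem 1 and (5.1) give
$$R^*(\mathcal L^s(M))\ge\Gamma(M2^{-2Js},\varepsilon_J)\ge cw^{2s/(2s+D)}.$$

*Part (iii).* Suppose the contrary. Then $\mathcal L^s(M)$, which is compact in $\ell_2$, is the union of the sets
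$$F_k=\{\theta\in\mathcal L^s(M):\ R(T_n,\{\theta\})\le k\sqrt{w_n}\ \text{ for all }n\ge k\}.$$
By the Baire theorem, some $F_k$ is dense in a nonempty relatively open set $O$.

Let $n\ge k$, and let $\theta,\theta'\in O$ satisfy $|\theta_\lambda-\theta'_\lambda|\le\sigma_j$ for all $j$ and $\lambda\in\Lambda_j$. Since $\inf_j\sigma_j>0$, they are limits of pairs in $F_k$ whose coordinates differ by at most $2\sigma_j$. The midpoint argument applies to these pairs, so
$$\big|\|\theta\|^2-\|\theta'\|^2\big|\le2k\sqrt{w_n}.\tag{5.6}$$

By shrinking and truncating a point of $O$, we find $\eta\in(0,M)$ and a finitely supported $\theta^0\in O\cap\mathcal L^s(M-\eta)$. For $j_0$ large enough, $\theta^0$ vanishes above level $j_0$, and $O$ contains $\theta^0+v$ for every $v\in\mathcal L^s(\eta)$ supported on the levels $j>j_0$.

Take such a $v$ flat, with $\|v_j\|^2=\eta2^{-2js}$ for $j>j_0$, and let $v'_\lambda=\operatorname{sign}(v_\lambda)(|v_\lambda|-\sigma_j)_+$. Applying (5.6) to $\theta^0+v$ and $\theta^0+v'$ gives
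$$\sum_{j>j_0}\Gamma(\eta2^{-2js},\varepsilon_j/2)\le k\sqrt{w_n}.$$
Divide by $\sqrt{w_n}$ and let $n\to\infty$. The Fatou lemma and (5.1) give $\sum_{j>j_0}2^{j(D/2-s)}<\infty$, a contradiction. □

**Proof of Theorem 2.** The first inequality was noted after (5.2). For the second, we trade the risk at zero against the risk elsewhere, in the spirit of [2] and [12].

Put $\rho=R(T,\{0\})$. Every symmetric set contains $0$, so we may assume that $\rho<\infty$. Let $J$ be the largest level with $\varepsilon_J^2\le2\rho$, and let $J=\tau-2$ if there is none. This choice does not involve $\Theta$. Now fix a symmetric $\Theta$, write $R=R(T,\Theta)\ge\rho$, and take $\theta\in\Theta$.

*Bound for the first term.* By (3.1), $V_J\le4\rho\le4R$.

*Bound for the second term.* By Lemma 1 and (5.1),
$$2\sum_{j\le J}\sigma_j\|\theta_j\|_1\le R+2V_J\le9R.$$

*Bound for the third term.* We show that
$$v:=\sum_{j>J}\|\theta_j\|^2\le2R.\tag{5.7}$$
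We may assume that $v>2\rho$. Let $\vartheta$ be obtained from $\theta$ by setting the levels $j\le J$ to zero and permuting each other level uniformly at random. Then $\vartheta\in\Theta$ and $\|\vartheta\|^2=v$. Moreover, $\mathrm E(\vartheta_\lambda^2)\le v/N_j$ for $\lambda\in\Lambda_j$.

Put $\pi=\min(1,\varepsilon_{J+1}^2/v)$, so that $\pi v>2\rho$. Using an independent coin, let $\xi=\vartheta$ with probability $\pi$, and $\xi=0$ otherwise. For $j>J$ and $\lambda\in\Lambda_j$,
$$\mathrm E(\xi_\lambda^2)\le\varepsilon_{J+1}^2/N_j\le\sigma_j^2,$$
so (A) holds. Using this error at the parameter $0$, we get $\pi\,\mathrm E|T(\vartheta)|\le\rho$, and hence $\mathrm E|T(\vartheta)|<v/2$. Using the zero error at each possible value of the parameter $\vartheta$, we get
$$R\ge\mathrm E|T(\vartheta)-v|>v/2.$$
This proves (5.7). The three bounds add up to $15R$. □

**Proof of Corollary 2.**

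*Part (i).* Under (3.4), the choice $2^{JD}\asymp w^{-1/2}$ gives $K_J(\Theta)=O(\sqrt w)$.

Conversely, suppose that $R^*(\Theta)=O(\sqrt w)$. Divide the bound of Lemma 1 by $\sqrt w$ and use the Fatou lemma. This gives the first condition in (3.4).

By Theorem 2, there is a constant $C_0$ such that each small $w$ admits a level $J$ with $K_J(\Theta)\le C_0\sqrt w$. Given a large $j$, choose $w$ so that $\varepsilon_j^2=2C_0\sqrt w$, which means that $\sqrt w\asymp2^{-jD}$. Then $V_J<\varepsilon_j^2$, so $j>J$. Hence $\|\theta_j\|^2\le C_0\sqrt w\le C2^{-jD}$ on $\Theta$. The finitely many remaining levels are controlled by the first condition.

*Part (ii).* On $\mathbb R^{N_j}$, the maxima of $\|x\|_1/\|x\|_p$ and $\|x\|/\|x\|_p$ are $N_j^{1-1/p}$ and $N_j^{(1/2-1/p)_+}$. Let $q'$ be the conjugate exponent of $q$. By duality, uniformly in $J\ge\tau-1$,
$$K_J(B^s_{p,q}(M))\asymp w2^{JD}+\sqrt w\,\big\|(2^{j(D/2-s)})_{j\le J}\big\|_{q'}+2^{-2Js'},$$
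while $K_{\tau-2}\asymp1$. By Theorem 2, it remains to minimize over $J$.

If $s'<D/2$, the middle term is at most $C\sqrt w\,2^{J(D/2-s')}$, a multiple of the geometric mean of the other two. The minimum is therefore of order $w^{2s'/(2s'+D)}$.

If $s'\ge D/2$, the choice $2^{JD}\asymp w^{-1/2}$ gives the stated upper bounds. The middle term is always at least $c\sqrt w$, which settles the case $s>D/2$.

Finally, let $s=s'=D/2$. If $2^{JD}\le w^{-1/4}$, the last term is at least $w^{1/4}$. Otherwise $J\ge c\ell$, and the middle term is at least $c\sqrt w\,\ell^{1-1/q}$.

*Part (iii).* We may assume that $\rho=R(T,\{0\})$ is finite. The level $J$ in the proof of Theorem 2 satisfies $2^{JD}\le C(1+\rho/w)$. Apply (5.7) to a sequence supported on level $J+2\ge\tau$, with squared norm $M2^{-2s(J+2)}$. This gives (3.5).

If $T$ attains the minimax rate at $s<D/2$, then (3.5) forces $\rho\ge cw^{2s/(2s+D)}$ for small $w$. This is of larger order than $R^*(\mathcal L^{s_1}(M))$, and $0\in\mathcal L^{s_1}(M)$. □

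**Proof of Theorem 3.** Put $\rho_0=\sqrt w/\ell$.

*Upper bound.* By (A$_m$) and the Minkowski inequality, $\mathrm E\|\xi_j\|^m\le\varepsilon_j^m$. Fix a level and write $r=\|\theta_j\|$, $z=\|\xi_j\|$, $t=t_j$ and $\varepsilon=\varepsilon_j$. Let
$$\Delta_j=\big|\|\hat\theta_j\|^2\mathbf 1_{\{\|\hat\theta_j\|>2t\}}-r^2\big|.$$

Suppose first that $r\le t$. Then $\|\hat\theta_j\|>2t$ implies $z>t$ and $\|\hat\theta_j\|\le2z$. Hence
$$\mathrm E\Delta_j\le r^2+4\mathrm E(z^2\mathbf 1_{\{z>t\}})\le r^2+4\varepsilon^mt^{2-m}=r^2+4\rho_0.$$

Suppose now that $r>t$. Then $\mathrm E\Delta_j\le4t^2+2r\varepsilon+\varepsilon^2$. We also have $r\varepsilon\le\min(r^2,r\varepsilon)+\varepsilon^2$ and $\varepsilon^2=\rho_0^{2/m}(t^2)^{1-2/m}\le\rho_0+t^2$.

With (5.1), both cases give
$$\mathrm E\Delta_j\le7\min(r^2,t^2)+4\Gamma(r^2,\varepsilon)+4\rho_0.\tag{5.8}$$
We sum (5.8) over the $O(\ell)$ levels with $\varepsilon_j\le1$. By Theorem 1, the last two terms contribute at most $4R^*(\mathcal L^s(M))+C\sqrt w$. For the first term,
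$$\|\theta_j\|^2\le C2^{-2js},\qquad t_j^2\asymp\big(w^{m-1}\ell^22^{jmD}\big)^{1/(m-2)}.$$
These two geometric sequences cross at a value of order $\varphi_m(s)$, so their minima sum to $O(\varphi_m(s))$. The omitted levels contribute $O(w^{2s/D})$. By Corollary 1,
$$R_m(\tilde Q,\mathcal L^s(M))\le C\big(R^*(\mathcal L^s(M))+\varphi_m(s)\big).$$

For $s>D/2$, we have $\varphi_m(s)=o(\sqrt w)$. For $s=D/2$, we have $\varphi_m(s)=\sqrt w\,\ell^{1/(m-1)}$. For $s<D/2$, the exponent of $w$ in $\varphi_m(s)$ is less than $2s/(2s+D)$. This proves (i).

*Lower bound.* Define
$$x(s)=\frac{-\log_2(w^{m-1}\ell^2)}{mD+2s(m-2)},$$
so that $\varphi_m(s)=2^{-2sx(s)}$. For small $w$, the set $\mathcal J$ of integers in $[x(s_1),x(s_0)]$ has cardinality of order $\ell$, and its elements exceed $\tau$. For $j\in\mathcal J$, let $s(j)\in[s_0,s_1]$ solve $x(s(j))=j$, and put $v_j=\varphi_m(s(j))$. Then $v_j^{m-2}=w^{m-1}\ell^22^{jmD}$, and so
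$$\varepsilon_j^mv_j^{1-m/2}=(2^d-1)^{m/2}\rho_0.\tag{5.9}$$

Fix $\eta\in(0,M]$. Let $\theta^{(j)}\in\mathcal L^{s(j)}(M)$ be flat and supported on level $j$, with squared norm $\eta v_j$. Put $\pi_j=(\varepsilon_j^2/(\eta v_j))^{m/2}$. By (5.9),
$$\sum_{j\in\mathcal J}\pi_j\le C\eta^{-m/2}\sqrt w/\varphi_m(s_1)\to0.$$
For small $w$, we may thus let $\xi=\theta^{(j)}$ with probability $\pi_j$, $j\in\mathcal J$, and $\xi=0$ otherwise. This error satisfies (A$_m$), because $\pi_j(\eta v_j/N_j)^{m/2}=\sigma_j^m$.

Suppose that the supremum in (ii) is less than $\eta/2$. Taking the zero error at $\theta^{(j)}$ gives $T(\theta^{(j)})\ge\eta v_j/2$ for all $j\in\mathcal J$. By (5.9),
$$R_m(T,\{0\})\ge\frac\eta2\sum_{j\in\mathcal J}\pi_jv_j\ge c\,\eta^{1-m/2}\sqrt w,$$
with $c$ independent of $\eta$. For a sufficiently small fixed $\eta$, this contradicts the hypothesis for all small $w$. □

The applications rely on two further tools. The first is Le Cam's inequality (see [20, Chapter 2]): for two laws $\mathrm P_0,\mathrm P_1$ of the sample and any estimator $\hat Q$,
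$$\max_{i=0,1}\mathrm E_i|\hat Q-Q_{f_i}|\ge\tfrac12|Q_{f_1}-Q_{f_0}|\,\big(1-\mathrm{TV}(\mathrm P_0,\mathrm P_1)\big).\tag{5.10}$$
The second is a criterion for (B).

**LEMMA 2.** *Let $(Z_t)$ be strictly stationary and $\hat\theta_j=n^{-1}\sum_{i=1}^nH_j(Z_i)$, with $\mathrm EH_j(Z_1)=\theta_j$. Suppose that, for some $r\in(2,\infty]$, the $L^r$ norm of $\|H_j(Z_1)\|$ is at most $C2^{jD/2}$ for all $j$, and $\sum_k\alpha_k^{1-2/r}<\infty$. Then (B) holds with $w=C'/n$ for a constant $C'$.*

**Proof of Lemma 2.** We use the covariance inequality of Dehling and Philipp [8, Lemma 2.2]. Let $X,X'$ take values in a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient between the $\sigma$-fields they generate. Then, with an absolute constant $C$,
$$|\mathrm E\langle X,X'\rangle-\langle\mathrm EX,\mathrm EX'\rangle|\le C\alpha^{1-2/r}\|X\|_{L^r}\|X'\|_{L^r}.$$
Expanding $\mathrm E\|\xi_j\|^2$ gives the bound $Cn^{-1}2^{jD}\big(1+\sum_k\alpha_k^{1-2/r}\big)$. □

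**Proof of Proposition 1.** By (2.1), $H_j(Z_1)=(Y_1e_\lambda(X_1)/g(X_1))_{\lambda\in\Lambda_j}$ has norm at most $C2^{jd/2}|Y_1|$. Its mean is $\theta_j$. Part (i) follows from Lemma 2, Theorem 1 and Corollary 1. The last two results also give the upper bound in (ii).

For the lower bound, take $n$ large and let $J$ be the largest integer with $2^{J(2s+d)}\le n$. For $\eta\in(0,1]$, set
$$f_0=\eta\sum_{j=\tau}^J2^{-j(s+d/2)}\sum_{\lambda\in\Lambda_j}e_\lambda,\qquad h=\frac{\eta}{\sqrt n}\sum_{j=\tau}^J\sum_{\lambda\in\Lambda_j}e_\lambda,\qquad f_1=f_0+h.$$
The level-$j$ coefficients of these functions are at most $2\eta2^{-j(s+d/2)}$. By (2.1), a small $\eta$ independent of $n$ ensures that $f_0,f_1\in\mathcal L^s(M)$ and $|f_0|,|f_1|,|h|\le1$.

Take independent uniform variables $X_t$ and standard normal variables $\chi,\chi_t$, and put
$$\zeta_t=\chi\,h(X_t)+\sqrt{1-h(X_t)^2}\ \chi_t.$$
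The sequence is stationary, and $\zeta_t$ is $\mathcal N(0,1)$ conditionally on $X_t$. Given $\chi$, the observations are i.i.d. and $\hat\theta_\lambda$ has mean $\theta_\lambda+\chi\langle h,e_\lambda\rangle$. Hence, under $f_0$ and under $f_1$,
$$\mathrm E(\xi_\lambda^2)\le\langle h,e_\lambda\rangle^2+n^{-1}\mathrm E\big(Y_1^2e_\lambda(X_1)^2\big)\le3/n.$$
Thus (R2) holds.

Passing from $f_0$ to $f_1$ amounts to replacing $\chi$ by $\chi+1$. So $\mathrm{TV}(\mathrm P_0,\mathrm P_1)\le\mathrm{TV}(\mathcal N(0,1),\mathcal N(1,1))<1/2$. Finally,
$$Q_{f_1}-Q_{f_0}\ge2\langle f_0,h\rangle\ge\frac{2\eta^2}{\sqrt n}\sum_{j=\tau}^J2^{j(d/2-s)}\ge c\,r_n(s,d).$$
We conclude by (5.10). □

**Proof of Proposition 2.**

*Upper bound.* As in [5], let $\mathcal Th(x)=(xh(x))'$. For $U$ uniform on $[0,1]$, we have $\mathrm E(\mathcal Th(xU))=h(x)$. Hence $H_j=(\mathcal T^\nu e_\lambda)_{\lambda\in\Lambda_j}$ satisfies $\mathrm EH_j(Z_1)=\theta_j$. Also $\|H_j\|\le C2^{j(\nu+1/2)}$ everywhere. Apply Lemma 2 with $r=\infty$ and $D=2\nu+1$, and then Theorem 1 and Corollary 1.

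*Two densities.* Let $1/2\le s<\nu+1/2$, let $n$ be large, and take $2^j\asymp n^{1/(2s+2\nu+1)}$. Choose a wavelet $e$ of level $j$ supported in an interval $I\subset[1/4,1/2]$ of length at most $C2^{-j}$. Put
$$f_0=1,\qquad f_1=1+ae,\qquad a=\eta2^{-js}.$$
Since $s\ge1/2$ and $M>1$, both functions are densities in $\mathcal L^s(M)$ bounded by 2 when $\eta$ is small. Moreover, $Q_{f_1}-Q_{f_0}=a^2$.

Under $f_i$, the density of $Z_1$ is $g_i(z)=\int_0^1k(z,x)f_i(x)\,dx$, where
$$k(z,x)=\frac{(\ln(x/z))^{\nu-1}}{(\nu-1)!\,x}\mathbf 1_{\{z<x\}}.$$
In particular, $g_0(z)=(\ln(1/z))^\nu/\nu!$. The difference $g_1-g_0$ vanishes to the right of $I$. Since $\int|e|\le C2^{-j/2}$, we also have
$$|g_1-g_0|(z)\le\begin{cases}Ca2^{-j(\nu-1/2)}&\text{on }I,\\ Ca2^{-j(\nu+1/2)}(\ln(1/z))^{\nu-1}&\text{to the left of }I.\end{cases}\tag{5.11}$$
The first bound holds because $k\le C2^{-j(\nu-1)}$ on $I^2$. For the second, expand $k(z,\cdot)$ on $I$ to order $\nu-1$, and use the vanishing moments of $e$ together with $|\partial_x^\nu k|\le C(\ln(1/z))^{\nu-1}$.

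*Two processes.* We use a chain with state-dependent holding times, a construction familiar from [11]. Let $\omega_0=L2^{-j}$, where the constant $L$ is chosen below. Set $\omega=\omega_0$ on $I$ and $\omega=1$ elsewhere. Let $\Pi_i$ be the law of $(X,U_1,\dots,U_\nu)$, with independent components, $X\sim f_i$ and the $U_l$ uniform. Write $Z=XU_1\cdots U_\nu$ and $b_i=\int\omega g_i$. For large $n$, we have $\omega_0<1$ and $b_i\in[1/2,1]$.

At each step, the chain keeps its state with probability $1-\omega(Z)$. Otherwise it draws a new state from the law with density $\omega(Z)/b_i$ with respect to $\Pi_i$. The law $\Pi_i$ is invariant, so the stationary chain has the marginals required by the model. The process $(Z_t)$ is itself a Markov chain, whose new values have density $\omega g_i/b_i$.

*Mixing.* For a stationary Markov chain, $\beta_k$ is the mean total variation distance between the $k$-step transition law and the invariant law. Let $p_I=\int_Ig_i\le C2^{-j}$. The process $\mathbf 1_I(Z_t)$ is a two-state chain with second eigenvalue $(1-\omega_0p_I/b_i)(1-\omega_0)\in[0,1-\omega_0]$.

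From a point outside $I$, the law after $k\ge1$ steps is a mixture of the normalized restrictions of $g_i$ to $I$ and to its complement. Its distance to the invariant law is therefore that of the two-state chain, which is at most $p_I(1-\omega_0)^k$.

From a point of $I$, we condition on the step $l$ of the first new draw. The distance is then at most
$$(1-\omega_0)^k+\sum_{l=1}^k\omega_0(1-\omega_0)^{l-1}\,p_I(1-\omega_0)^{k-l+1}\le(1+k\omega_0)(1-\omega_0)^k.$$
Thus $\beta_k\le p_I(2+k\omega_0)(1-\omega_0)^k$, and $\sum_k\beta_k\le3p_I/\omega_0\le C/L$. We fix $L$, independently of $\eta$ and $n$, so that this is at most $B$.

*Distance between the samples.* Bounding the variance of the likelihood ratio by its second moment about $b_0/b_1$, and using (5.11), we get
$$\chi^2\Big(\frac{\omega g_1}{b_1},\frac{\omega g_0}{b_0}\Big)\le\frac{b_0}{b_1^2}\int_0^1\omega\,\frac{(g_1-g_0)^2}{g_0}\le Ca^22^{-j(2\nu+1)}.$$
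Also $\chi^2(g_1,g_0)\le\chi^2(f_1,f_0)=a^2$.

Under both hypotheses, the sample is the same function of $Z_1$, of $n-1$ independent draws from $\omega g_i/b_i$, and of auxiliary uniform variables. The Kullback-Leibler divergence between the two samples is therefore at most
$$a^2+Cna^22^{-j(2\nu+1)}\le C\eta^2.$$
For small $\eta$, the Pinsker inequality gives $\mathrm{TV}(\mathrm P_0,\mathrm P_1)\le1/2$. By (5.10), the minimax MAE is at least $a^2/4\ge cn^{-2s/(2s+2\nu+1)}$. □
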